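# Staggered Proximal Averaging for Composite Convex Minimization: Sharp Rates for Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the minimization of a smooth convex function plus a weighted sum of $N$ Lipschitz convex terms, each available through its proximal mapping. Shen et al. (2017) proved an $\mathcal O(1/k)$ rate for this problem with $k$ calls to each oracle. We determine the best possible leading constant of this rate, for every $N\ge2$ and every choice of weights. A new sequential method attains the constant with only $o(k)$ gradients, and a matching lower bound holds for all deterministic methods, including those that choose the order of their calls adaptively. When no term dominates the others, every method that evaluates the proximal mappings simultaneously is asymptotically worse by a factor larger than $\sqrt3$. In that case we also determine the minimax error, up to an absolute constant, when each oracle has its own budget.

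## Introduction

On a finite-dimensional Euclidean space $\mathbb X$, consider the problem

$$F^*:=\min_{x\in\mathbb X}F(x),\qquad F(x)=f(x)+\sum_{i=1}^N\alpha_ig_i(x).\tag{1}$$

Here $N\ge2$, the function $f$ is convex with an $L$-Lipschitz gradient, and $g_i$ is convex and $M_i$-Lipschitz. We are given a point $x^0$ within distance $R$ of a minimizer. All constants are positive, and we put

$$h_i=\alpha_ig_i,\qquad m_i=\alpha_iM_i,\qquad M=\sum_im_i.$$

Overlapping group Lasso and graph-guided fused Lasso have this form. In both, each term has a cheap proximal mapping, but the sum does not.

Smoothing (Nesterov 2005) and the proximal average (Yu 2013) solve (1) at the rate $\mathcal O(1/k)$. Shen et al. (2017, Theorem 1) obtained this rate for their APA-APG method, whose approximation parameter decreases during the run. The same order is reached by Peaceman–Rachford splitting (Davis and Yin 2016) and by accelerated primal-dual methods (Chen, Lan, and Ouyang 2014). Gradient sliding reduces the number of gradients (Lan and Ouyang 2022). For equal $m_i$, Woodworth and Srebro (2016) proved that deterministic methods need $\Theta(NMR/\epsilon)$ proximal calls. Thus the exponent of $k$ cannot be improved in a dimension-free bound.

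Two questions remain: what is the best constant, and how does the complexity depend on the individual weights? Sequential splittings have been developed by Ryu (2020), Bredies, Chenchene, and Naldi (2022), and Bassett and Barkley (2024), but we know of no published minimax result for their objective error. Zhang and Jaillet (2025) proved upper bounds for updating different terms at different frequencies. We know of no published lower bound that matches them for general frequencies.

We address both questions with a method that we call **S**taggered **P**roximal **A**veraging (SPA). For a probability vector $v$ with positive entries, define

$$S(v)=\sum_iv_i^3,\quad Z(v)=\sum_i\frac{m_i^2}{v_i},\quad \kappa(v)=\sqrt{\frac{(1-S(v))Z(v)}{12}},\quad \kappa=\inf_v\kappa(v).\tag{2}$$

With at most $k$ calls to each oracle, which is the cost of $k$ iterations of APA-APG, the minimax error $\mathcal E$ of deterministic methods satisfies

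$$\boxed{\ \frac{\kappa R}{k+1}\ \le\ \mathcal E\ \le\ \min_{1\le K<k}\Big\{\frac{LR^2}{K(K+1)}+\frac{\kappa R}{k-K}\Big\}=\frac{\kappa R}{k}+\mathcal O(k^{-4/3}).\ }\tag{3}$$

We always have $\kappa<M/\sqrt{12}$. Suppose further that $\max_im_i\le M/2$. Then methods with simultaneous proximal calls, including APA-APG, cannot do better than $MR/(2k+1)$. Moreover, with $K$ gradients and $n_i$ proximal calls to term $i$, the minimax error is

$$\Theta\Big(\frac{LR^2}{K^2}+R\sum_i\frac{m_i}{n_i}\Big),\tag{4}$$

with absolute constants. All these statements concern deterministic guarantees. Randomized methods have a better dependence on $N$ in expectation (Woodworth and Srebro 2016).

The next section introduces the quadratic model behind SPA. We then present the method and its rates, state the lower bounds, and evaluate the rates on two applications. All proofs are in the supplemental material at the end.

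We write $\mathrm{Prox}^\gamma_h(z)=\arg\min_xh(x)+\frac1{2\gamma}\|x-z\|^2$, so that $\mathrm{Prox}^\gamma_{h_i}=\mathrm{Prox}^{\alpha_i\gamma}_{g_i}$. A gradient call returns $f(z)$ and $\nabla f(z)$. A proximal call $(i,z,\gamma)$ returns $\mathrm{Prox}^\gamma_{h_i}(z)$, the value $h_i(z)$, and the least-norm subgradient of $h_i$ at $z$. A deterministic method knows $L,R,m_1,\dots,m_N$, and chooses each call and its output $\hat x$ as arbitrary functions of earlier answers. We denote by $\mathcal E(K;n_1,\dots,n_N)$ the infimum, over such methods with the indicated budgets, of the worst value of $F(\hat x)-F^*$ over all instances in all dimensions.

## Quadratic Model and Its Curvature

SPA gives every oracle answer a weight. The weights are fixed in advance so that their running totals stay close to one another. Fix an integer $K\ge1$ and numbers $\rho,\mu_1,\dots,\mu_N>0$, and set

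$$\eta=\frac1{K(K+1)},\qquad\tau_j=\eta(j^2-1),\qquad\lambda=\rho+2\eta L.$$

**Definition 1.** *A plan is a finite sequence of steps that raises numbers $A_0,\dots,A_N$ from $0$ to $1$. It contains $K$ gradient steps and begins with one. The $j$th gradient step sets $A_0=\eta j(j+1)$. A proximal step $(i,a)$, with $i\ge1$ and $a>0$, adds $a$ to $A_i$.*

*Let $V(\tau)=\sum_{i=1}^N(A_i-\tau)^2/\mu_i$. The plan is admissible if:*

1. *at the $j$th gradient step, $V(\tau_j)\le\rho$;*
2. *after each proximal step preceded by exactly $j$ gradient steps, $V(\tau)\le\rho$ for some $\tau\in[\tau_j,\tau_{j+1}]$.*

The $j$th gradient step will produce a point $x^j$ and its gradient $d^j=\nabla f(x^j)$. A proximal step $(i,a)$ will produce a point $p$ and a subgradient $y\in\partial h_i(p)$. We record these answers in a function of $u\in\mathbb X$ and $s=(s_0,\dots,s_N)\in\mathbb X^{N+1}$. In the analysis, $u$ will be a minimizer and $s$ will collect subgradients at the output.

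**Definition 2.** *At a moment when $j$ gradient steps have been made, the model is*

$$\Phi(u,s)=\frac\lambda2\|u-x^0\|^2+\sum_{i=1}^N\frac{\mu_i}2\|s_i\|^2-\sum_{(i,a)}a\langle y-s_i,p-u\rangle+\Psi_j(u,s_0).\tag{5}$$

*The second sum runs over the proximal steps made so far, $\Psi_0=0$, and*

$$\Psi_j=\sum_{l=1}^j2\eta l\big[f(x^l)+\langle d^l,u-x^l\rangle\big]-A_0\big[f(x^j)+\langle s_0,u-x^j\rangle\big]+\frac{A_0}{2L}\|d^j-s_0\|^2.$$

Put $\mu_0=A_0/L$. The quadratic part of $\Phi$ is $q/2$, where

$$q(u,s)=\lambda\|u\|^2+\sum_{i=0}^N\big(\mu_i\|s_i\|^2-2A_i\langle s_i,u\rangle\big).$$

Admissibility makes the model convex on the subspace $\mathcal S=\{(u,s):\sum_{i=0}^Ns_i=0\}$.

**Lemma 1.** *If $V(\tau)\le\rho$, then on $\mathcal S$*

$$q(u,s)\ge2\eta L\|u\|^2+\mu_0\|s_0\|^2-2(A_0-\tau)\langle s_0,u\rangle.\tag{6}$$

*After each step of an admissible plan, $q\ge0$ on $\mathcal S$. Moreover, for $i\ge1$, the minimum of $q$ on $\mathcal S$ with $(u,s_i)$ fixed is*

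$$\lambda_i'\|u\|^2+\mu_i'\|s_i\|^2-2(A_i-\bar A_i)\langle s_i,u\rangle.\tag{7}$$

*Here, with sums over $l\in\{0,\dots,N\}\setminus\{i\}$,*

$$\bar A_i=\frac{\sum_lA_l/\mu_l}{\sum_l1/\mu_l},\qquad\lambda_i'=\lambda-\sum_l\frac{(A_l-\bar A_i)^2}{\mu_l},\qquad\mu_i'=\mu_i+\frac1{\sum_l1/\mu_l}.$$

**Remark 1.** Keeping a model nonnegative is the idea of Nesterov's (2004) estimate sequences. The squared gradient difference in $\Psi_j$ gains a factor of two, as in the optimized gradient method (Kim and Fessler 2016) and its composite extension (Jang, Das Gupta, and Ryu 2023).

## Staggered Proximal Averaging Method

Each call is chosen from a minimizer of the current model.

> **Algorithm 1: SPA**
>
> **Parameters:** $x^0$, $K$, $\rho,\mu_1,\dots,\mu_N$, and an admissible plan. Set $d^0=P_0=\dots=P_N=0$.
>
> **For** each step of the plan:
>
> 1. Let $(\hat u,\hat s)$ be any minimizer of $\Phi$ on $\mathcal S$.
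> 2. At the $j$th gradient step, set
> $$x^j=\tfrac{j-1}{j+1}\big(x^{j-1}+\tfrac1L(\hat s_0-d^{j-1})\big)+\tfrac2{j+1}\hat u,\qquad d^j=\nabla f(x^j),$$
> and $P_0=\eta j(j+1)(x^j-d^j/L)$.
> 3. At a proximal step $(i,a)$, set
> $$\gamma=\sqrt{\mu_i'/\lambda_i'},\qquad p=\mathrm{Prox}^\gamma_{h_i}(\hat u+\gamma\hat s_i),\qquad y=\hat s_i+(\hat u-p)/\gamma,$$
> and add $ap$ to $P_i$.
> 4. Update $A_0,\dots,A_N$, $\mu_0$ and $\Phi$.
>
> **Output:** $\hat x=\big(\sum_{i=0}^NP_i/\mu_i\big)\big/\big(\sum_{i=0}^N1/\mu_i\big)$.

**Remark 2.** **(1)** The minimization is explicit. Let $G=\sum ay+\sum_l2\eta l\,d^l$, summed over the steps made so far. After the first step, let bars denote means over $i=0,\dots,N$ with weights $1/\mu_i$. The optimality conditions are

$$\Big(\lambda-\sum_i\frac{(A_i-\bar A)^2}{\mu_i}\Big)\hat u=\lambda x^0-G-\sum_i\frac{(A_i-\bar A)P_i}{\mu_i},\qquad \hat s_i=\frac{(A_i-\bar A)\hat u-P_i+\bar P}{\mu_i}.$$

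With running sums, each step costs one oracle call and $\mathcal O(1)$ vector operations.

**(2)** Unlike APA-APG, SPA stores one vector per term. The plans below also use $R$, the $m_i$ and the budgets.

### Iteration Complexity Analysis

The first lemma gives the invariant of the method, and the second turns it into an error bound.

**Lemma 2.** *Algorithm 1 is well defined, and $\Phi\ge0$ on $\mathcal S$ throughout the run.*

**Lemma 3.** *For every admissible plan,*

$$F(\hat x)-F^*\le\frac{LR^2}{K(K+1)}+\frac12\Big(\rho R^2+\sum_{i=1}^N\mu_im_i^2\Big).$$

We use two plans.

**The cyclic plan.** Given $k>K$ and a positive probability vector $v$, put

$$W=k-K,\qquad\varphi_i=v_1+\dots+v_{i-1}+\frac{v_i}2,\qquad\rho=\frac{\kappa(v)}{RW},\qquad\mu_i=\frac{\kappa(v)R}{WZ(v)v_i}.$$

In pass $n=0,\dots,W$, raise $A_i$ to $\min\{1,(n+\varphi_i)/W\}$ for $i=1,\dots,N$ in turn. Insert the $j$th gradient step when $\sum_{i\ge1}v_iA_i$ reaches $\tau_j$, splitting a proximal step in two if necessary.

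**The multirate plan.** Given integers $n_i\ge1$, put

$$\mu_i=\frac R{2n_im_i},\qquad\rho=\sum_i\frac{m_i}{2n_iR}.$$

Schedule a step $(i,1/n_i)$ at each time $(r-\frac12)/n_i$, $r=1,\dots,n_i$, and the $j$th gradient step at time $\tau_j$. Perform the steps in order of time, breaking ties arbitrarily.

The next lemma describes the best choice of $v$.

**Lemma 4.** *We have $\kappa<M/\sqrt{12}$. If $m_i\ge M/2$ for some $i$, then $\kappa=(M-m_i)/2$. Otherwise the infimum in (2) is attained, and every minimizer satisfies*

$$\frac{m_i^2}{v_i^2}=\frac{Z(v)\,\big(1+2S(v)-3v_i^2\big)}{1-S(v)},\qquad i=1,\dots,N.\tag{8}$$

We can now state the upper bounds.

**Theorem 1.** *With the cyclic plan, SPA makes $K$ gradient calls and at most $k$ proximal calls to each term, and*

$$F(\hat x)-F^*\le\frac{LR^2}{K(K+1)}+\frac{\kappa(v)R}{k-K}.$$

**Theorem 2.** *With the multirate plan, SPA makes $K$ gradient calls and $n_i$ proximal calls to term $i$, and*

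$$F(\hat x)-F^*\le\frac{LR^2}{K(K+1)}+\frac R2\sum_{i=1}^N\frac{m_i}{n_i}.$$

A linear dependence on a weighted sum of update periods already appears in Zhang and Jaillet (2025). Theorem 2 combines it with an accelerated smooth term, and Theorem 4 below shows that it is necessary.

## Lower Complexity Bounds

Our hard instances are sums of distances to polytopes. They use the resisting oracle of Nemirovsky and Yudin (1983), and, as in Woodworth and Srebro (2016), they depend on the order in which the terms are called. The next lemma reduces the lower bounds to approximation by step functions.

Fix $\beta_1,\dots,\beta_N>0$. If a run makes proximal calls to the terms $i_1,\dots,i_T$, append $i_{T+l}=l$ for $l=1,\dots,N$. Starting at $0$, lay intervals $I_1,\dots,I_{T+N}$ of lengths $\beta_{i_t}$ end to end. We call $I_t$ a *slot* of term $i_t$. Let $\sigma_t$ be its midpoint, and let $\Theta$ be the total length.

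**Lemma 5.** *Consider a deterministic method for which $T\ge1$ and $\Theta$ are the same in every run. There are an instance with $f=0$ in dimension $2T+2$ and nondecreasing, right-continuous step functions $c,b_1,\dots,b_N:[0,\Theta]\to[0,1]$ such that, for the run on this instance:*

1. *all the functions vanish before $\sigma_1$, and $c=1$ after $\sigma_T$;*
2. *$c$ jumps only at $\sigma_1,\dots,\sigma_T$, and $b_i$ jumps only at those of these points with $i_t=i$;*
3. *with $E_i=\|c-b_i\|_{L^2[0,\Theta]}$,*
$$F(\hat x)-F^*\ge\frac R{\sqrt\Theta}\sum_im_iE_i.$$

We estimate the last sum in two ways.

**Lemma 6.** *Suppose that every term is called exactly $k$ times and that $\beta=v$, where $v$ is a positive probability vector satisfying (8). Then $\sum_im_iE_i\ge\kappa(v)/\sqrt{k+1}$.*

**Lemma 7.** *If $\max_im_i\le M/2$, then for every $\beta$ and every order of calls,*

$$\sum_im_iE_i\ge\frac{\big(\sum_i\sqrt{m_i\beta_i}\big)^2}{40\sqrt\Theta}.$$

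**Theorem 3.** *For all weights and all $K,k\ge1$,*

$$\mathcal E(K;k,\dots,k)\ge\frac{\kappa R}{k+1}.$$

*Consequently (3) holds, and $\lim_{k\to\infty}k\,\mathcal E(k;k,\dots,k)=\kappa R$.*

**Theorem 4.** *Let $\max_im_i\le M/2$. Then, for all positive budgets,*

$$\mathcal E(K;n_1,\dots,n_N)\ge\frac R{40}\sum_i\frac{m_i}{n_i+1},$$

*and (4) holds. A deterministic method that distributes $T$ proximal calls among the terms adaptively has worst-case error at least $R(\sum_i\sqrt{m_i})^2/(40(T+N))$.*

**Remark 3.** **(1)** For $f=0$, take $K=1$ and let $L\downarrow0$ in Theorem 1. For $k\ge2$, the minimax error then lies between $\kappa R/(k+1)$ and $\kappa R/(k-1)$.

**(2)** Lemmas 5 and 6 give the lower bound $\kappa(v)R/(k+1)$ for any solution $v$ of (8). Letting $k\to\infty$ shows that every solution is a minimizer in (2). In particular, equal $m_i$ give $\kappa=M\sqrt{(1-N^{-2})/12}$.

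**(3)** In Theorem 2, take $K=\lceil R\sqrt{2L/\epsilon}\rceil$ and $n_i=\lceil R\sqrt{m_i}\sum_l\sqrt{m_l}/\epsilon\rceil$. This reaches accuracy $\epsilon$ with at most $N+R(\sum_i\sqrt{m_i})^2/\epsilon$ proximal calls. Under the hypothesis of Theorem 4, this count is optimal up to the factor $40$ and an additive $\mathcal O(N)$.

Finally, call a method *simultaneous* if it works in rounds, each of which fixes one proximal call per term before seeing any of their answers. APA-APG and the method of Yu (2013) are simultaneous. So are Moreau smoothing and the usual product-space splitting and primal-dual methods.

**Proposition 1.** *If $\max_im_i\le M/2$, every deterministic simultaneous method with $k\ge1$ rounds has worst-case error at least $MR/(2k+1)$.*

Since $M/(2\kappa)>\sqrt3$, no tuning or reanalysis of these methods can match Theorem 1.

## Examples

We evaluate the guarantees for the two applications of Shen et al. (2017). These are worst-case comparisons over all problems with the stated constants. We report no numerical experiments.

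### Overlapping Group Lasso

Here $g_i(x)=\|x_{\mathcal G_i}\|$ and $\alpha_i=1/N$, so $M=1$. For ten groups, the leading term of the SPA bound is about $0.287R/k$. The leading term for any simultaneous method is at least $0.5R/k$.

### Graph-Guided Fused Lasso

Each edge $e=(i,j)$ contributes $\alpha_e|x_i-x_j|$, so $m_e=\sqrt2\alpha_e$. Suppose that there are $N\ge6$ edges, with weights that sum to one and are proportional to $2^{-2},3^{-2},\dots,(N+1)^{-2}$. For small $\epsilon$, a simultaneous method needs $\Omega(NR/\epsilon)$ proximal calls. The multirate plan needs $\mathcal O(N+R\log^2N/\epsilon)$.

## Conclusions

We have replaced the $\mathcal O(1/k)$ rate for multi-term composite minimization by the sharp asymptotic value $\kappa R/k$, for arbitrary weights and among all deterministic methods. When no term dominates, we have also determined the minimax error for arbitrary budgets up to an absolute constant. We leave open the sharp constant for unequal budgets, and the analogue of (4) when one term exceeds $M/2$.

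## References

Bassett, R. L., and Barkley, P. 2024. Optimal design of resolvent splitting algorithms. arXiv:2407.16159.

Bredies, K.; Chenchene, E.; and Naldi, E. 2022. Graph and distributed extensions of the Douglas–Rachford method. arXiv:2211.04782.

Chen, Y.; Lan, G.; and Ouyang, Y. 2014. Optimal primal-dual methods for a class of saddle point problems. *SIAM Journal on Optimization* 24(4).

Davis, D., and Yin, W. 2016. Convergence rate analysis of several splitting schemes. In *Splitting Methods in Communication, Imaging, Science, and Engineering*. Springer.

Drori, Y. 2017. The exact information-based complexity of smooth convex minimization. *Journal of Complexity* 39.

Jang, U.; Das Gupta, S.; and Ryu, E. K. 2023. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.

Kim, D., and Fessler, J. A. 2016. Optimized first-order methods for smooth convex minimization. *Mathematical Programming* 159.

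Lan, G., and Ouyang, Y. 2022. Accelerated gradient sliding for structured convex optimization. *Computational Optimization and Applications* 82.

Nemirovsky, A. S., and Yudin, D. B. 1983. *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization*. Kluwer.

Nesterov, Y. 2005. Smooth minimization of non-smooth functions. *Mathematical Programming* 103(1).

Ryu, E. K. 2020. Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Mathematical Programming* 182.

Shen, L.; Liu, W.; Huang, J.; Jiang, Y.-G.; and Ma, S. 2017. Adaptive proximal average approximation for composite convex minimization. In *AAAI*.

Woodworth, B., and Srebro, N. 2016. Tight complexity bounds for optimizing composite objectives. In *NIPS*.

Yu, Y.-L. 2013. Better approximation and faster algorithm using the proximal average. In *NIPS*.

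Zhang, J., and Jaillet, P. 2025. Multi-timescale primal dual hybrid gradient with application to distributed optimization. arXiv:2506.15387.

## Supplemental Material

We use the following inequality for convex functions with an $L$-Lipschitz gradient (Nesterov 2004, Theorem 2.1.5):

$$f(x')\ge f(x)+\langle\nabla f(x),x'-x\rangle+\frac1{2L}\|\nabla f(x')-\nabla f(x)\|^2.\tag{9}$$

### Proof of Lemma 1

On $\mathcal S$, replacing every $A_i$ by $A_i-\tau$ in the cross terms does not change $q$. For $i\ge1$,

$$\mu_i\|s_i\|^2-2(A_i-\tau)\langle s_i,u\rangle\ge-\frac{(A_i-\tau)^2}{\mu_i}\|u\|^2.$$

Summing gives (6).

After $j\ge1$ gradient steps, admissibility supplies $\tau\in[\tau_j,\tau_{j+1}]$ with $V(\tau)\le\rho$. Then $-\eta j\le A_0-\tau\le\eta(j+1)$, so

$$(A_0-\tau)^2\le2\eta^2j(j+1)=2\eta L\mu_0.$$

Hence the right side of (6) is nonnegative.

For (7), shift all the $A_l$ by $\bar A_i$ and complete the square in each $s_l$, $l\ne i$. This leaves the terms $\mu_l\|s_l'\|^2$, where $s_l'=s_l-(A_l-\bar A_i)u/\mu_l$ and $\sum_{l\ne i}s_l'=-s_i$. Their minimum sum is $\|s_i\|^2/\sum_{l\ne i}\mu_l^{-1}$. ∎

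### Proof of Lemma 2

Initially $\Phi\ge0$. Suppose that $\Phi\ge0$ on $\mathcal S$ before a step. A quadratic bounded below on a subspace attains its minimum there, so $(\hat u,\hat s)$ exists. For $(u,s)\in\mathcal S$, write $\tilde u=u-\hat u$ and $\tilde s=s-\hat s$. The old model satisfies

$$\Phi(u,s)\ge\tfrac12q(\tilde u,\tilde s).\tag{10}$$

*Proximal step.* Put $D=A_i-\bar A_i$ before the step. The step changes $D$ to $D+a$ and leaves $\lambda_i'$ and $\mu_i'$ unchanged. The form (7) is nonnegative both before and after it. Thus $\omega=\sqrt{\lambda_i'\mu_i'}$ is real and

$$-\omega\le D<D+a\le\omega.$$

In particular $\lambda_i'>0$, so $\gamma$ is well defined. By (7),

$$\tfrac12q(\tilde u,\tilde s)\ge\frac{\omega+D}{4\gamma}\|\tilde u-\gamma\tilde s_i\|^2+\frac{\omega-D}{4\gamma}\|\tilde u+\gamma\tilde s_i\|^2\ge\frac a{4\gamma}\|\tilde u+\gamma\tilde s_i\|^2.$$

The step adds $a\langle y-s_i,u-p\rangle$ to the model. Since $(u-p)-\gamma(y-s_i)=\tilde u+\gamma\tilde s_i$, this addition is at least $-\frac a{4\gamma}\|\tilde u+\gamma\tilde s_i\|^2$. The new model is therefore nonnegative.

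*Gradient step.* Write $A'=\eta j(j-1)$, $a=2\eta j$ and $r=d^j-\hat s_0$. Apply (9) with $x=x^j$ and $x'=x^{j-1}$, multiplied by $A'$, which is zero when $j=1$. This gives

$$\Psi_j-\Psi_{j-1}\ge\Big\langle d^j-s_0,\ A'x^{j-1}+au-(A'+a)x^j+\frac{A'}L(d^j-d^{j-1})\Big\rangle+\frac a{2L}\|d^j-s_0\|^2.$$

By the choice of $x^j$, the right side equals

$$\Big\langle r-\tilde s_0,\ a\tilde u+\frac{A'}Lr\Big\rangle+\frac a{2L}\|r-\tilde s_0\|^2.$$

By (10), and (6) with $\tau=\tau_j$, the old model is at least

$$\eta L\|\tilde u\|^2+\frac{A'}{2L}\|\tilde s_0\|^2+\eta(j-1)\langle\tilde s_0,\tilde u\rangle.$$

The sum of the last two expressions is

$$\frac\eta L\Big(\Big\|L\tilde u+jr-\frac{j+1}2\tilde s_0\Big\|^2+\frac{j^2-1}4\|\tilde s_0\|^2\Big)\ge0.\qquad∎$$

### Proof of Lemma 3

At the end of the run, every $A_i$ equals $1$. Consider on the whole space the function

$$\widehat\Phi(u,s)=\Phi(u,s)+\Big\langle\sum_{i=0}^Ns_i,\ u-\hat x\Big\rangle.$$

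The cross terms between $u$ and $s$ cancel, so $\widehat\Phi$ is a strictly convex separable quadratic. Its minimizer has $s_i=(\hat x-P_i)/\mu_i$, and these vectors sum to zero by the definition of $\hat x$. The minimizer thus lies in $\mathcal S$, where $\widehat\Phi=\Phi\ge0$. Hence $\widehat\Phi\ge0$ everywhere.

Let $u$ be a minimizer of $F$ with $\|u-x^0\|\le R$. Take $s_0=\nabla f(\hat x)$ and $s_i\in\partial h_i(\hat x)$, so that $\|s_i\|\le m_i$ for $i\ge1$. For each proximal step on term $i$,

$$h_i(\hat x)-h_i(u)\le\langle s_i,\hat x-p\rangle+\langle y,p-u\rangle=\langle s_i,\hat x-u\rangle+\langle y-s_i,p-u\rangle.$$

Convexity of $f$, together with (9) for $x=\hat x$ and $x'=x^K$, gives

$$f(\hat x)-f(u)\le\langle s_0,\hat x-u\rangle-\Psi_K(u,s_0).$$

Multiply each proximal inequality by its weight $a$, and add them all to the last one. The weights of each term sum to one, so

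$$F(\hat x)-F^*\le\frac\lambda2\|u-x^0\|^2+\sum_{i=1}^N\frac{\mu_i}2\|s_i\|^2-\widehat\Phi(u,s)\le\frac{\lambda R^2}2+\frac12\sum_{i=1}^N\mu_im_i^2.$$

Substituting $\lambda=\rho+2\eta L$ completes the proof. ∎

### Proof of Lemma 4

The choice $v_i=m_i/M$ gives $Z=M^2$ and proves the first claim.

Fix $i$, and put $m'=M-m_i$ and $t=1-v_i$. We have $1-S\ge3t(1-t)$. By Cauchy–Schwarz, $Z\ge m_i^2/(1-t)+m'^2/t$. Therefore

$$4\kappa(v)^2\ge tm_i^2+(1-t)m'^2.\tag{11}$$

For the particular choice $v_l=tm_l/m'$, $l\ne i$,

$$4\kappa(v)^2=m'^2+t(m_i^2-m'^2)+\mathcal O(t^2)\qquad(t\downarrow0).\tag{12}$$

If $m_i\ge m'$, these relations give $\kappa=m'/2$.

If every $m_i<M/2$, then (12) gives $\kappa<(M-m_i)/2$ for all $i$. By (11), a minimizing sequence cannot approach a vertex of the simplex. It cannot approach another boundary point either, because there $Z\to\infty$ while $1-S$ has a positive limit. So an interior minimizer exists.

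Differentiating $\log(1-S)+\log Z$ at a minimizer shows that

$$\frac{3v_i^2}{1-S}+\frac{m_i^2}{v_i^2Z}$$

does not depend on $i$. Its $v$-weighted mean is $(1+2S)/(1-S)$, which gives (8). ∎

### Proofs of Theorems 1 and 2

*Cyclic plan.* After term $i$ has been treated in pass $n$, the $A_l$ are obtained by clipping to $[0,1]$ the numbers

$$\frac{n+\varphi_l}W\quad(l\le i),\qquad\frac{n-1+\varphi_l}W\quad(l>i).$$

These are the midpoints of intervals of lengths $v_l/W$ that tile an interval of length $1/W$. The uniform distribution on that interval has variance $1/(12W^2)$. Subtracting the mean variance within the pieces shows that the midpoints have $v$-weighted variance $(1-S)/(12W^2)$.

Clipping is $1$-Lipschitz, so it does not increase the variance. The variance is convex in $(A_1,\dots,A_N)$, so the bound also holds where a step is split. With $\tau=\sum_{i\ge1}v_iA_i$ we therefore always have

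$$V(\tau)\le\frac{WZ}{\kappa(v)R}\cdot\frac{1-S}{12W^2}=\rho.$$

This $\tau$ increases from $0$ to $1$, and $0=\tau_1<\dots<\tau_K<1<\tau_{K+1}$. Hence the plan is admissible.

There are $W+1$ passes and at most $K-1$ splits, so each term is called at most $k$ times. Finally, $\rho R^2=\sum_{i\ge1}\mu_im_i^2=\kappa(v)R/W$. Lemma 3 gives Theorem 1.

*Multirate plan.* Just before and just after any step scheduled at time $\tau$, we have $|A_i-\tau|\le1/(2n_i)$ for all $i\ge1$. Thus $V(\tau)\le\sum_i1/(4n_i^2\mu_i)=\rho$, and the plan is admissible. Here $\rho R^2=\sum_{i\ge1}\mu_im_i^2=\frac R2\sum_im_i/n_i$. Lemma 3 gives Theorem 2. ∎

### Proof of Lemma 5

Take $x^0=0$ and $f=0$. Set $\ell_1=\sigma_1$, $\ell_t=\sigma_t-\sigma_{t-1}$ for $2\le t\le T$, and $\ell_{T+1}=\Theta-\sigma_T$. For $t\le T$, the number $\ell_t$ depends only on $i_1,\dots,i_t$.

We choose orthonormal vectors during the run. When the $t$th proximal call arrives at a point $z_t$, choose a unit vector $e_t$ orthogonal to $e_1,\dots,e_{t-1}$ and $z_1,\dots,z_t$. At the end, choose $e_{T+1}$ orthogonal to all earlier $e_t$, all $z_t$, and $\hat x$. Dimension $2T+2$ suffices. Define

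$$X(b)=\frac R{\sqrt\Theta}\sum_{t=1}^{T+1}\sqrt{\ell_t}\,(1-b^t)e_t,$$

$$B_i=\{b:\ 0=b^1\le\dots\le b^{T+1}\le1,\ \ b^{t+1}=b^t\text{ whenever }i_t\ne i\},$$

and let $h_i=m_i\operatorname{dist}(\cdot,X(B_i))$. These functions are convex and $m_i$-Lipschitz. They all vanish at $X(0)$, which has norm $R$. So the instance belongs to our class, and $F^*=0$.

We check that call $t$, to term $i=i_t$, can be answered when it arrives. The value, least-norm subgradient and proximal point of $h_i$ at $z_t$ are determined by the projection of $z_t$ onto $X(B_i)$. Replacing $b^{t+1},\dots,b^{T+1}$ by $1$ keeps $b$ in $B_i$. It does not increase $\|z_t-X(b)\|$, because $z_t$ is orthogonal to $e_{t+1},\dots,e_{T+1}$. The projection therefore lies in $X(\{b\in B_i:b^{t+1}=1\})$. This set depends only on $i_1,\dots,i_t$ and $e_1,\dots,e_t$, as required.

Write the projection of $\hat x$ onto the span of the $e_t$ as $X(c)$. Then $c^{T+1}=1$. If $X(b_i)$ is the point of $X(B_i)$ nearest to $\hat x$, then

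$$h_i(\hat x)\ge\frac{m_iR}{\sqrt\Theta}\Big(\sum_t\ell_t(c^t-b_i^t)^2\Big)^{1/2}.$$

Project $(c^1,\dots,c^T)$, in this weighted norm, onto the convex set $\{0=c^1\le\dots\le c^T\le1\}$. That set contains every $(b_i^1,\dots,b_i^T)$, so none of the distances increases. Finally, regard $c$ and $b_i$ as step functions on consecutive intervals of lengths $\ell_t$. ∎

### Proof of Lemma 6

Here $\Theta=k+1$. Prepend slots of the terms $1,\dots,N$, in this order, on $[-1,0]$, and extend $c$ and all $b_l$ by zero. Let $\delta_t\ge0$ be the jump of $c$ at $\sigma_t$, so that $\sum_{t=1}^T\delta_t=1$.

Let $r_l(x)$ be the distance from $x$ to the nearest midpoint of a slot of term $l$. Define

$$P(r)=\tfrac14-(\tfrac12-r)_+^2,\qquad H_l(x)=P(r_l(x))-\frac{v_l^2}4,$$

$$D_{l,t}=\begin{cases}0,&i_t=l,\\[1mm]\dfrac1{v_j}\displaystyle\int_{I_t}H_l+\dfrac{v_j^2}3,&i_t=j\ne l.\end{cases}$$

We bound $\sum_{l,t}v_lD_{l,t}\delta_t$ from below and from above.

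**Step 1.** *For $1\le t\le T$,*

$$\sum_lv_lD_{l,t}\ge\frac{1-S}6.\tag{13}$$

Let $j=i_t$ and $x\in I_t$. For each $l\ne j$, select a slot of $l$ whose midpoint is nearest to $x$. Slide the selected slots toward $I_t$, keeping their order, until no gaps remain. Together with $I_t$, they now tile an interval $[x-\theta,x+1-\theta]$ with $0\le\theta\le1$.

The new midpoint distances satisfy $r_l'\le r_l(x)$. The function $P$ is nondecreasing and dominates $\psi(r)=r(1-r)$, so $P(r_l(x))\ge\psi(r_l')$. Since $\psi''=-2$, the integral of $\psi(|x'-x|)$ over the moved slot of $l$ equals $v_l\psi(r_l')-v_l^3/12$. By symmetry, $\int_0^\theta\psi+\int_0^{1-\theta}\psi=1/6$. Therefore

$$\sum_{l\ne j}v_lP(r_l(x))\ge\frac16-\int_{I_t}\psi(|x'-x|)\,dx'+\frac{S-v_j^3}{12}.$$

The mean of the integral over $x\in I_t$ is $v_j^2/3-v_j^3/6$. Averaging gives

$$\sum_lv_lD_{l,t}\ge\frac16-\frac{v_j^2}3+\frac{v_j^3}6+\Big(\frac1{12}-\frac14\Big)(S-v_j^3)+\frac{(1-v_j)v_j^2}3=\frac{1-S}6.$$

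**Step 2.** *For each $l$,*

$$\sum_{t=1}^TD_{l,t}\delta_t\le E_l\sqrt{\frac{(k+1)(1+2S-3v_l^2)}3}.\tag{14}$$

Fix $l$ and drop it from $D$ and $H$. Let $t^-$ and $t^+$ index the prepended and appended slots of $l$. Let $\zeta_t$ be the value of $c-b_l$ on $(\sigma_{t-1},\sigma_t)$, and let $\xi_t$ be the common endpoint of $I_{t-1}$ and $I_t$.

We have $D_t=0$ wherever $b_l$ can jump, and also at $t^\pm$. Summation by parts gives

$$\sum_{t=1}^TD_t\delta_t=\sum_{t^-<t\le t^+}\zeta_t\big[(D_{t-1}-H(\xi_t))+(H(\xi_t)-D_t)\big].$$

Apply Cauchy–Schwarz with the lengths of the half-slots as weights. The sum is at most $E_l\sqrt Q$, where

$$Q=\sum_{t^-<t\le t^+}\Big[\frac{2(D_{t-1}-H(\xi_t))^2}{v_{i_{t-1}}}+\frac{2(H(\xi_t)-D_t)^2}{v_{i_t}}\Big].$$

We group the summands of $Q$ by slots.

Consider a slot $I_t$ of a term $j\ne l$. Let $\Delta$ be the increment of $H$ across it. Let $\chi$ be the mean of $H$ over the slot minus the mean of its two endpoint values. The slot contributes

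$$\frac{\Delta^2+4(\chi+v_j^2/3)^2}{v_j}.$$

We have $\int_{I_t}H'=\Delta$ and $\int_{I_t}(x-\sigma_t)H'=-v_j\chi$. Bessel's inequality therefore gives $\int_{I_t}(H')^2\ge(\Delta^2+12\chi^2)/v_j$. Moreover,

$$12\chi^2+\tfrac23v_j^4-4(\chi+v_j^2/3)^2=8(\chi-v_j^2/6)^2\ge0.$$

So the slot contributes at most $\int_{I_t}(H')^2+\frac23v_j^3$. Each $j\ne l$ has exactly $k+1$ slots between $t^-$ and $t^+$.

These slots fill the $k+1$ gaps between consecutive slots of $l$. Over each gap,

$$\int(H')^2\le2\int_{v_l/2}^{1/2}(1-2r)^2\,dr=\frac{(1-v_l)^3}3.$$

At an endpoint of a slot of $l$, we have $H=v_l(1-v_l)/2$. Hence each of the $2(k+1)$ half-slots of $l$ that occur in $Q$ contributes $v_l(1-v_l)^2/2$. In total,

$$\frac Q{k+1}\le\frac23(S-v_l^3)+\frac{(1-v_l)^3}3+v_l(1-v_l)^2=\frac{1+2S-3v_l^2}3.$$

This proves (14).

**Step 3.** Multiply (13) by $\delta_t$ and sum over $t$. By (14) and then (8),

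$$\frac{1-S}6\le\sum_lv_lE_l\sqrt{\frac{(k+1)(1+2S-3v_l^2)}3}=\sqrt{\frac{(k+1)(1-S)}{3Z}}\ \sum_lm_lE_l.$$

Rearranging gives the claim. ∎

### Proof of Lemma 7

Define the one-sided maximal slopes

$$\Lambda^+(x)=\sup_{x'>x}\frac{c(x')-c(x+)}{x'-x},\qquad\Lambda^-(x)=\sup_{x'<x}\frac{c(x-)-c(x')}{x-x'}.$$

Let $Y_l$ be the sum of $\sqrt{\Lambda^+}+\sqrt{\Lambda^-}$ over the midpoints of the slots of term $l$. Let $\Delta_l$ be the total jump of $c$ at these midpoints, so that $\sum_l\Delta_l=1$.

**Step 1.** *We have*

$$\sum_l\beta_lY_l\le4\sqrt{2\Theta}.\tag{15}$$

We use the classical rising sun argument of F. Riesz. For $\theta>0$, consider the function

$$x\mapsto\max\Big\{0,\ \max_{t\le T}\big[c(\sigma_t)-\theta(\sigma_t-x)_+\big]\Big\}.$$

It is nondecreasing, takes values in $[0,1]$, and has slope $\theta$ almost everywhere on $\{\Lambda^+>\theta\}$. This set therefore has measure at most $1/\theta$. For any measurable set $U$, it follows that

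$$\int_U\sqrt{\Lambda^+}\le\int_0^\infty\min\{|U|,r^{-2}\}\,dr=2\sqrt{|U|}.$$

On the right half of $I_t$, the function $c$ is constant, so $\Lambda^+\ge\Lambda^+(\sigma_t)$ there. Taking $U$ to be the union of the right halves gives $\sum_t\beta_{i_t}\sqrt{\Lambda^+(\sigma_t)}\le2\sqrt{2\Theta}$. The same argument applies to $\Lambda^-$ and the left halves.

**Step 2.** *For each $l$,*

$$(1-\Delta_l)^{3/2}\le\sqrt3\,E_lY_l.\tag{16}$$

Consider the open intervals $(x,x')$ between consecutive points of the set consisting of $0$ and the midpoints of the slots of $l$. The last midpoint lies after $\sigma_T$, so $c$ rises by a total of $1-\Delta_l$ inside these intervals.

On each interval, $b_l$ is a constant $b$. Clip $b$ to $[c(x+),c(x'-)]$, which does not increase $|c-b|$. Put $w^+=b-c(x+)$ and $w^-=c(x'-)-b$.

At distance $r$ to the right of $x$, we have $b-c\ge w^+-r\Lambda^+(x)$. Also $w^+\le(x'-x)\Lambda^+(x)$. The symmetric statements hold at $x'$. Integrating the positive and negative parts of $b-c$ separately gives

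$$\int_x^{x'}(c-b)^2\ge\frac{(w^+)^3}{3\Lambda^+(x)}+\frac{(w^-)^3}{3\Lambda^-(x')},$$

where terms with zero numerator are omitted. On the first interval $w^+=0$, so only slopes at midpoints occur. Summing over all intervals and both signs, Hölder's inequality yields

$$1-\Delta_l=\sum w\le\Big(\sum\frac{w^3}\Lambda\Big)^{1/3}\Big(\sum\sqrt\Lambda\Big)^{2/3}\le(3E_l^2)^{1/3}Y_l^{2/3}.$$

This is (16).

**Step 3.** Put

$$\Gamma=\sum_l\sqrt{m_l\beta_l},\qquad\pi_l=\frac{\sqrt{m_l\beta_l}}\Gamma,\qquad\nu=\sum_l\pi_l\Delta_l,\qquad J=\frac{\sqrt\Theta}{\Gamma^2}\sum_lm_lE_l.$$

We must show that $J\ge1/40$. Using $1-\Delta_l\le(1-\Delta_l)^{3/4}$, then (16) and Cauchy–Schwarz, we get

$$\Gamma^2(1-\nu)^2\le\sqrt3\Big(\sum_lm_lE_l\Big)\Big(\sum_l\beta_lY_l\Big).$$

By (15), $J\ge(1-\nu)^2/(4\sqrt6)\ge(1-\nu)^2/10$. This settles the case $\nu\le1/2$.

Suppose that $\nu>1/2$. Since $\sum_l\sqrt{\pi_l\Delta_l}\le1$, some index $i$ has $\pi_i\Delta_i\ge\nu^2>1/4$. For $l\ne i$, the function $b_l$ is constant on every slot of $i$. If $c$ jumps by $\delta$ at the midpoint of such a slot, that slot contributes at least $\beta_i\delta^2/4$ to $E_l^2$. There are at most $\Theta/\beta_i$ such slots, so Cauchy–Schwarz gives $E_l\ge\beta_i\Delta_i/(2\sqrt\Theta)$. Since $\sum_{l\ne i}m_l\ge m_i$,

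$$J\ge\frac{\pi_i^2\Delta_i}2\ge\frac{(\pi_i\Delta_i)^2}2>\frac1{32}.\qquad∎$$

### Proof of Theorem 3

Add dummy calls so that every term is called exactly $k$ times. If $v$ satisfies (8), Lemmas 5 and 6 with $\beta=v$ give an error of at least $\kappa(v)R/(k+1)$. By Lemma 4, this proves the lower bound when every $m_i<M/2$.

Now suppose that $m_1\ge m':=M-m_1$, so that $\kappa=m'/2$. Decreasing $m_1$ only shrinks the class of instances.

- If $N=2$, decrease $m_1$ to $m_2$. Then $v=(\frac12,\frac12)$ satisfies (8), and $\kappa(v)=m'/2$.
- If $N\ge3$, decrease $m_1$ to $\theta m'$, with $\theta<1$ close to $1$. Every weight is then less than half the new total. The constant in (2) is nondecreasing and homogeneous of degree one in the weights, so its new value is at least $\theta m'/2$. Let $\theta\uparrow1$.

The upper bound in (3) follows from Theorem 1 by taking the infimum over $v$. The choice $K=\lceil k^{2/3}\rceil$, for $k\ge4$, gives the stated remainder and the limit. ∎

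### Proof of Theorem 4

Add dummy calls so that the budgets are used exactly. By Lemmas 5 and 7, the error is at least $R(\sum_i\sqrt{m_i\beta_i})^2/(40\Theta)$.

For separate budgets, take $\beta_i=m_i/(n_i+1)^2$. Then $\Theta=\sum_im_i/(n_i+1)=\sum_i\sqrt{m_i\beta_i}$. For a total budget, take $\beta_i=1$, so that $\Theta=T+N$. These choices give the two stated lower bounds.

For (4), we also use instances with all $h_i=0$. Drori (2017) proved that, in dimension at least $K+1$, the minimax error of deterministic methods with $K$ first-order calls on such instances is $LR^2/(2\theta_K^2)$. Here $\theta_K$ is an explicit positive sequence with $2\theta_K^2/K^2\to1$. The larger of the smooth and nonsmooth lower bounds is at least half their sum, and Theorem 2 gives the matching upper bound. ∎

### Proof of Proposition 1

Since $\max_im_i\le M/2$, there is a possibly degenerate planar polygon with side lengths $m_i$. Thus there are unit vectors $o_i\in\mathbb R^2$ with $\sum_im_io_i=0$.

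Take $x^0=0$ and $f=0$, in a sufficiently large dimension. When round $t$ arrives, choose a three-dimensional block orthogonal to the earlier blocks and to all proximal query points so far. In this block, choose a unit vector $e_t$ and an isometric copy $(o_{i,t})_i$ of $(o_i)_i$ orthogonal to $e_t$. At the end, choose a unit vector $e_{k+1}$ orthogonal to all blocks, all proximal query points, and $\hat x$. Define

$$w_{i,1}=o_{i,1}+e_1,\qquad w_{i,k+1}=o_{i,k}-e_k+\sqrt2\,e_{k+1},$$

$$w_{i,t}=o_{i,t-1}-e_{t-1}+o_{i,t}+e_t\qquad(2\le t\le k),$$

$$x^*=\frac R{\sqrt{k+1/2}}\Big(\sum_{t=1}^ke_t+\frac{e_{k+1}}{\sqrt2}\Big).$$

For each $i$, the vectors $w_{i,t}$ are mutually orthogonal, and $w_{i,t}\perp x^*$ for $t\ge2$. Let $\Pi_i$ be the orthogonal projection onto their span, and put $h_i(x)=m_i\|\Pi_i(x-x^*)\|$. Then $\|x^*\|=R$ and $F^*=F(x^*)=0$.

The function $h_i$ is a multiple of the distance to an affine subspace, so the answer at $z$ is determined by $\Pi_i(z-x^*)$. If $z$ is queried in round $t$, then $z-x^*$ is orthogonal to $w_{i,r}$ for all $r>t$. The answer therefore depends only on the first $t$ blocks, and the construction is consistent.

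Finally, $y_i=\sum_tw_{i,t}=2\sum_{t=1}^ko_{i,t}+\sqrt2\,e_{k+1}$ has norm $\sqrt{4k+2}$ and lies in the range of $\Pi_i$. Also $\sum_im_iy_i=\sqrt2Me_{k+1}$. Hence

$$F(\hat x)\ge\sum_i\frac{m_i\langle y_i,x^*-\hat x\rangle}{\sqrt{4k+2}}=\frac{\sqrt2M\langle e_{k+1},x^*\rangle}{\sqrt{4k+2}}=\frac{MR}{2k+1}.\qquad∎$$
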